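# A size threshold for pooling formulations under branching and sparse cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-commodity flow formulations of the pooling problem have strong linear relaxations, but their size can be quadratic in the number of arcs. We ask whether a smaller formulation, known or not, can recover this strength by branching and cutting. For every fixed $r\ge1$ we construct acyclic instances with one quality, $\Theta(n^{r+1})$ arcs and random costs, on which the multi-commodity relaxation has $\Theta(n^{2r+1})$ variables and is exact. For every fixed $\delta>0$, any cost-independent formulation of these instances with $O(n^{2r+1-\delta})$ variables and polynomially many linear constraints needs, with high probability, a tree with $2^{n^{\Omega(1)}}$ leaves, even to bound the optimum within a constant factor. The tree may depend on the costs, branch on variables and slacks at arbitrary real values, and use any number of cuts with at most $n^{\delta/(16r+8)}$ variables each. For one quality and partitions fixed before the costs are known, we also introduce a family of piecewise relaxations with fewer commodities. We show that its number of pieces is optimal in the worst case, up to a constant factor per pool, among piecewise relaxations of the same size with a finite gap.

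**Keywords** Pooling problem · Multi-commodity flow · Extended formulation · Branch and cut · Global optimization · Lower bounds

## 1 Introduction

Much of the progress on the pooling problem has come from rewriting it. With one quality, Haverly's P-formulation [15] has $O(|A|)$ variables on a network with arc set $A$. Multi-commodity flow formulations [1, 2] split the flow on every arc by origin or by destination, which multiplies the size by the number of inputs or outputs. Boland, Kalinowski and Rigterink [2] compared nine formulations in order to decide how far such disaggregation should go. In their experiments, one commodity per output or per input performed best. A comparison of given formulations cannot tell whether that many variables are needed. Some other formulation might be nearly as small as the P-formulation and reach the multi-commodity bound after a modest amount of branching.

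We show that, in the worst case, no such formulation exists for solvers that branch on variables or slacks and add sparse cuts. Throughout, a formulation may depend on all data except the costs. The contributions are as follows.

1. We give single-quality instances on which the size of the multi-commodity formulation is a threshold. That formulation solves them at the root. Every formulation with polynomially fewer variables, and polynomially many linear constraints, needs a tree of size $2^{|A|^{\Omega(1)}}$ (Theorem 10). For each $\delta>0$ this excludes all such formulations with $O(|A|^{2-\delta})$ variables (Corollary 11).
2. We obtain the same threshold for standard pooling problems with as many qualities as inputs (Corollary 12).
3. For one quality and cost-independent partitions, we determine the worst-case exchange rate between commodities and pieces. Halving the number of commodities costs one binary decision per pool, and this is optimal up to $O(1)$ decisions per pool in total (Theorems 2 and 13).

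All results are unconditional.

## 2 Literature review

**Pooling formulations**

The PQ-formulation of the standard problem is analysed by Tawarmalani and Sahinidis [23]. Alfaki and Haugland [1] extended it to networks with pool-to-pool arcs, using input commodities. Output commodities and their combinations with input commodities were developed for such networks in [2]. Dey and Gupte [9] proved that on standard networks the PQ bound is within a factor equal to the number of outputs. Stronger relaxations arise from convexifying substructures [10] and from partitioning variable domains [14]. These papers analyse particular relaxations and do not bound the size of all possible ones.

**Branch and bound trees**

Exponential lower bounds go back to Jeroslow [17]. Recent results include [5, 6, 8], and Dash, Günlük and Hildebrand [7] show that additional variables can change the size of the best tree. In these results the formulation is specified. Here it is chosen by an adversary, subject only to size limits.

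**Extended formulations**

Yannakakis [24] related the size of linear formulations to nonnegative factorizations. This led to superpolynomial lower bounds for exact [11] and approximate [4, 18] formulations, and to lower bounds on the number of integer variables [3, 16]. Pelleriti and Pokutta [21] recently proved a superquadratic bound for a polytope that has a cubic formulation. These results count the inequalities of one description that serves all objectives. They do not directly apply to a solver, which builds a new tree and new cuts for each objective.

Our proof borrows several ideas from this literature and from communication complexity. The quadratic $(B-1)^2$ in Section 5.1 is the one used in [11]. The decomposition into spread families follows [13, 18]. Lemma 7 is a one-sided relative of the lemmas used for real comparisons in [12, 19]. To locate a threshold, we need these tools in a form that loses no constant factor in the exponent of the formulation size.

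## 3 Problem definition

We use the notation of [2]. The nodes of a directed graph $G=(V,A)$ without isolated nodes are divided into inputs $I$, pools $L$ and outputs $J$. No arc enters an input or leaves an output. An instance is *standard* if no arc joins two pools. Write $y_v$ for the flow through node $v$. Input $i$ has value $\lambda_{ik}$ for quality $k\in K$, and we put $p_{ik}=\lambda_{ik}$. The problem is to minimize $c^\top y$ subject to

$$\sum_{a\in\delta^{\rm in}(v)}y_a=\sum_{a\in\delta^{\rm out}(v)}y_a\ \ (v\in L),\qquad y_v\le C_v\ \ (v\in V),\qquad 0\le y_a\le u_a\ \ (a\in A),\tag{1}$$

$$\sum_{a=(v',v)\in A}p_{v'k}\,y_a=p_{vk}\,y_v,\qquad v\in L,\ k\in K,\tag{2}$$

$$\mu^{\min}_{jk}y_j\le\sum_{a=(v,j)\in A}p_{vk}\,y_a\le\mu^{\max}_{jk}y_j,\qquad j\in J,\ k\in K.\tag{3}$$

Let $S$ be the set of flows $y$ for which a suitable $p$ exists, and let $z^*$ be the optimal value. Since $0\in S$, we have $z^*\le0$.

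For every flow, (2) has a solution in which each $p_v$ is a convex combination of input qualities [2, Section 4.3]. Pools that no input reaches along arcs of positive flow carry only a circulation, and we give them all the quality of one arbitrary input.

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Logarithms are to base 2. The quality index is dropped when $|K|=1$.

## 4 Formulations

### 4.1 Known formulations

Let $\mathcal C$ be the cone of all sums $y=\sum_{j\in J}x^j$ in which $x^j\in\mathbb R^A_{\ge0}$ is conserved at the pools, enters no output other than $j$, and satisfies

$$\mu^{\min}_{jk}y_j\le\sum_{i\in I}\lambda_{ik}\sum_{a\in\delta^{\rm out}(i)}x^j_a\le\mu^{\max}_{jk}y_j,\qquad k\in K.\tag{4}$$

Put $z_{\rm MCF}=\min\{c^\top y: y\in\mathcal C,\ y\text{ satisfies (1)}\}$. By [2, Theorem 5], $S\subseteq\mathcal C$.

The linear relaxation of the output-commodity formulation MCF-J-PQ of [2] implies these constraints. So does that of the input-commodity formulation MCF-I-PQ: decompose each commodity into paths and cycles, and regroup the paths by output. Both relaxations therefore have values in $[z_{\rm MCF},z^*]$. They use $O(|J||A|)$ and $O(|I||A|)$ variables, respectively.

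The guarantee of Dey and Gupte [9] carries over to every network.

**Lemma 1.** *We have $|J|\,z^*\le z_{\rm MCF}\le z^*$.*

*Proof.* Let $y=\sum_jx^j$ attain $z_{\rm MCF}$. Each $x^j$ satisfies (1), as $x^j\le y$. Solve (2) for this flow and sum over the pools. The amount of each quality that enters $j$ equals the amount that leaves the inputs, so (4) gives (3). Hence $x^j\in S$ and $c^\top x^j\ge z^*$. Summing over $j$ proves the first inequality. The second follows from $S\subseteq\mathcal C$. □

### 4.2 Window commodities

Suppose that there is one quality, with distinct input values $\gamma_0<\dots<\gamma_N$, and let $1\le g\le N$. Cover these values by the $\lceil N/g\rceil$ *windows* $\{\gamma_{(i-1)g},\dots,\gamma_{\min\{ig,N\}}\}$.

Choose a window $\Gamma_v$ for each pool $v$, and let $\Gamma_i=\{\lambda_i\}$ for $i\in I$. An arc $a$ leaving $v$ receives a variable $x_{a\gamma}\ge0$ for each $\gamma\in\Gamma_v$. We impose $y_a=\sum_\gamma x_{a\gamma}$, constraints (1), and

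$$\sum_{a\in\delta^{\rm in}(v)}\sum_\gamma\gamma\,x_{a\gamma}=\sum_{a\in\delta^{\rm out}(v)}\sum_\gamma\gamma\,x_{a\gamma},\qquad v\in L,\tag{5}$$

$$\sum_{a\in\delta^{\rm in}(v)}\sum_\gamma(\gamma-t)^+x_{a\gamma}\ge\sum_{a\in\delta^{\rm out}(v)}\sum_\gamma(\gamma-t)^+x_{a\gamma},\qquad v\in L,\ t\in\Gamma_v,\tag{6}$$

$$\mu_j^{\min}y_j\le\sum_{a\in\delta^{\rm in}(j)}\sum_\gamma\gamma\,x_{a\gamma}\le\mu_j^{\max}y_j,\qquad j\in J.\tag{7}$$

This linear system has $O(g|A|)$ variables and constraints. We call its projection onto $y$ a *piece*.

**Theorem 2.** *For every single-quality instance, with or without cycles, the $\lceil N/g\rceil^{|L|}$ pieces cover $S$, and each is contained in $\mathcal C$. The resulting bound is therefore at least $z_{\rm MCF}$.*

*Proof.* Let $y\in S$. For each pool $v$, write $p_v$ as a convex combination of two consecutive input values, and choose a window containing both. Split the flow on every arc leaving $v$ in these proportions. Then (5) and (7) restate (2) and (3). For an input value $t$, the function $(\gamma-t)^+$ is linear between consecutive input values. Thus $\sum_\gamma(\gamma-t)^+x_{a\gamma}=y_a(p_v-t)^+$ for $a\in\delta^{\rm out}(v)$, and (6) is Jensen's inequality.

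Conversely, take a solution of the system. At a pool $v$, the incoming and outgoing variables define two measures on the input values, with equal mass and equal first moment. Inequality (6) holds for every real $t$. Inside the window this follows by linear interpolation. To the right of the window, the outgoing side is zero. To the left, it equals the integral of $\gamma-t$ against the incoming measure.

We use the characterization of the convex order [22]: under these conditions the incoming measure can be divided into portions, one for each $\gamma\in\Gamma_v$, such that portion $\gamma$ has mean $\gamma$ and mass $\sum_{a\in\delta^{\rm out}(v)}x_{a\gamma}$. Replace $v$ by one pool for each portion, and let pool $\gamma$ send out the flows $x_{a\gamma}$. The resulting flow satisfies (2) and (3) in the enlarged network, so it lies in the cone of that network. Merging the copies again shows that $y\in\mathcal C$. □

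### 4.3 Arbitrary formulations

**Definition 3** (Formulation). Fix all data except $c$. A *formulation with $s$ variables* consists of a set $Z\subseteq\mathbb R^s$, an affine map $\xi\mapsto y(\xi)$ taking $Z$ onto $S$, and a finite list of linear inequalities valid for $Z$. Let $\Phi$ be the set consisting of the $s$ variables and the slacks of the listed inequalities.

The set $Z$ may be described by bilinear, integrality or any other constraints.

**Definition 4** (Tree with $d$-sparse cuts). Fix $c$. In a finite binary tree, label every inner node by some $\varphi\in\Phi$ and $\tau\in\mathbb R$. Its children impose $\varphi\le\tau$ and $\varphi>\tau$. Let $Z_\nu$ be the set of points of $Z$ that satisfy the conditions leading to node $\nu$.

A cut is *admissible* at a leaf $\nu$ if it is a linear inequality in at most $d$ members of $\Phi$ and holds at every $\xi\in Z_\nu$ with $c^\top y(\xi)=z^*$. The *relaxation* at $\nu$ is the set of points in the affine hull of $Z$ that satisfy all admissible cuts. The tree *proves the bound* $\beta$ if $c^\top y(\xi)\ge\beta$ on every leaf relaxation.

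For $d\ge3$, a leaf receives the following at no charge:

- all linear equations and listed inequalities, however dense;
- all bound tightening that removes no optimal point;
- the McCormick inequalities for the resulting bounds;
- the closed convex hull, within those bounds, of every constraint on at most $d$ variables.

Spatial and integer branching are both included. The model excludes unlisted dense cuts, branching on unlisted dense linear forms, and symmetry reductions that discard optimal points.

## 5 Size of formulations and size of trees

The plan is to list, before the costs are drawn, a limited number of large families of feasible flows. Random costs treat every listed family in essentially the same way. We show that a single leaf cannot contain all optimal flows of certain families, and that a branching which separates those flows leaves another such family on each side.

### 5.1 Instances

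Fix $r\ge1$ and put $h=2r+1$. The network $G(n,r)$ has layers $0,\dots,h$, each a copy of $[n]^r$. Layer $0$ consists of inputs, layer $h$ of outputs, and the others of pools. Node $(a_1,\dots,a_r)$ has an arc to every node $(a_2,\dots,a_r,a')$ of the next layer. Each input also has a *direct arc* to the output with the same label. Thus $|I|=|J|=n^r$ and $|A|=hn^{r+1}+n^r$.

All capacities are 1. There is one quality, and the inputs have the distinct values $1,\dots,n^r$. For an output $j$, let $\lambda_j$ be the value of the input with the same label, and set $\mu_j^{\min}=0$ and $\mu_j^{\max}=\lambda_j$.

A path through all layers spells a sequence $a_1,\dots,a_{h+r}$, and its $t$-th arc determines $a_t,\dots,a_{t+r}$. The path is *closed* if its ends have the same label, that is, if $a_{h+t}=a_t$ for $t\le r$. Closed paths correspond to words in $[n]^h$.

Let $\chi:[h]\times[n]\to\{0,1\}$ be a colouring, with its first argument read modulo $h$, and write $\beta_t=\chi(t,a_t)$. Fix $\eta>0$. The cost vector $c^\chi$ is the sum of three parts:

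- An arc from layer $t-1$ to layer $t$ costs $\beta_t\,(2\beta_{t+1}+\dots+2\beta_{t+r}-1)$, and a direct arc costs $-1$.
- An arc leaving input $i$ costs an additional $h(n^r-\lambda_i)^2$, and an arc entering output $j$ an additional $-h(n^r-\lambda_j)^2$.
- An arc entering an output costs an additional $1-\eta n^{-r}$.

The *weight* of a word is $B=\beta_1+\dots+\beta_h$. Every pair of distinct residues modulo $h$ occurs exactly once as $\{t,t+i\}$ with $i\in[r]$. Hence the first part of the cost of a closed path is

$$B(B-1)-B=(B-1)^2-1.\tag{8}$$

For $m\le n$, put $k=\lfloor n/m\rfloor$ and choose disjoint alphabets $\Sigma_1,\dots,\Sigma_m\subseteq[n]$ of size $k$. The sets $\{t\}\times\Sigma_b$ are *cells*, and the $h$ cells with a given $b$ form *block* $b$. A *routing* $\omega$ is a set containing exactly one element from each of the $hm$ cells and nothing else. Equivalently, it consists of one word $\omega_b\in\Sigma_b^h$ for each block. Let $\Omega$ be the set of routings.

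The flow $y^\omega$ sends one unit along each of these $m$ closed paths, and one unit along the direct arc of every other input. It does not depend on $\chi$. Define

$$w(\omega)=\sum_{b=1}^m\big(\text{weight}(\omega_b)-1\big)^2.$$

A routing is *tight* if all its words have weight 1, and *light* if all have weight at most 1.

**Lemma 5.** *For every $\chi$ we have $z_{\rm MCF}=z^*=-\eta$. Every $y^\omega$ is feasible and has cost $w(\omega)-\eta$.*

*Proof.* The paths of $y^\omega$ are node-disjoint, and every output receives only the input with its own label. So $y^\omega$ is feasible, and (8) gives its cost. Using only direct arcs gives a feasible flow of cost $-\eta$.

Let $y\in\mathcal C$ satisfy (1), and decompose its commodities into path flows $f_P$. On a path from $i$ to $j$, the second part of the cost equals

$$h(\lambda_i-\lambda_j)^2+2h(n^r-\lambda_j)(\lambda_j-\lambda_i).$$

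By (4), the last term has a nonnegative $f$-weighted sum over the paths ending at $j$, so dropping it does not increase the total cost.

The first part of the cost plus $h(\lambda_i-\lambda_j)^2$ is at least $-1$ on every path. For direct arcs and closed paths this follows from the definition and (8). On any other path, the first part is at least $-h$ and $\lambda_i\ne\lambda_j$. Adding the third part gives $c^\top y\ge-\eta n^{-r}\sum_Pf_P\ge-\eta$. □

For the rest of the proof, fix $n\ge2$, an integer $d\ge1$, and a formulation of $G(n,r)$ with

$$1\le s\le\Big(\frac{n}{C_0\,d^7\log n}\Big)^h,\qquad|\Phi|\le2^d.\tag{9}$$

Set $m=40(h+1)2^hd^2$ and $\kappa=C_1dm^2\log n$. The constant $C_1$ is chosen in Lemma 8 and depends only on $r$. Since $m\kappa=O(d^7\log n)$, we can then choose $C_0$, depending only on $r$, so that (9) implies

$$k\ge16\kappa,\qquad24(h+1)(s+1)(8\kappa/k)^h\le1.\tag{10}$$

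For each routing fix a point $\xi^\omega\in Z$ with $y(\xi^\omega)=y^\omega$. Members of $\Phi$ thereby become functions on $\Omega$. We say that $\omega$ *reaches* a tree node $\nu$ if $\xi^\omega\in Z_\nu$. The colouring $\chi$ is drawn uniformly at random after these choices.

### 5.2 Spread families

Let $P\subseteq\Omega$ be a nonempty family whose members all contain a set $\rho$. It is *$\kappa$-spread outside $\rho$* if every set $\sigma$ disjoint from $\rho$ is contained in at most $\kappa^{-|\sigma|}|P|$ members.

Suppose that $u$ cells do not meet $\rho$. The colours of a member of $P$ in these cells form a *pattern* in $\{0,1\}^u$. We say that $\chi$ *equidistributes* $(P,\rho)$ if every pattern occurs for a fraction of $P$ between $\frac122^{-u}$ and $\frac322^{-u}$.

**Lemma 6.** *Let $\kappa\ge72hm$ and let $P$ be $\kappa$-spread outside $\rho$. The probability that $\chi$ does not equidistribute $(P,\rho)$ is at most $2^{hm-\kappa/(36hm)}$.*

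*Proof.* Fix a pattern. For an element $e$ of one of the $u$ cells, let $\zeta_e=1$ if $\chi(e)$ agrees with the pattern, and $\zeta_e=-1$ otherwise. These are independent uniform signs. The fraction in question, multiplied by $2^u$, is

$$X=\frac1{|P|}\sum_{\omega\in P}\prod_{e\in\omega\setminus\rho}(1+\zeta_e)=1+\sum_{j\ge1}X_j,\qquad X_j=\sum_{|\sigma|=j}f_\sigma\prod_{e\in\sigma}\zeta_e,$$

where $f_\sigma$ is the fraction of $P$ containing $\sigma$. We have $f_\sigma\le\kappa^{-j}$ and $\sum_{|\sigma|=j}f_\sigma=\binom uj$. Therefore $\|X_j\|_2^2\le(hm/\kappa)^j$.

The hypercontractive inequality [20, Theorem 9.21] states that a polynomial of degree at most $j$ in independent uniform signs satisfies $\|\cdot\|_q\le(q-1)^{j/2}\|\cdot\|_2$ for $q\ge2$. With $q=\kappa/(36hm)$ it gives $\|X-1\|_q\le\sum_{j\ge1}6^{-j}=1/5$. By Markov's inequality, $\Pr[|X-1|>1/2]\le(2/5)^q\le2^{-q}$. There are at most $2^{hm}$ patterns. □

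A *state* is a pair $(U,F)$ with $\emptyset\ne U\subseteq\Omega$ and $F\subseteq[m]$, such that all members of $U$ agree on the blocks in $F$, and

$$|\{\omega\in U:\omega_D=\alpha\}|\le(2/k^h)^{|D|}\,|U|\tag{11}$$

for every $D\subseteq[m]\setminus F$ and every assignment $\alpha$ of words to the blocks in $D$. The *core* of the state is the common part of its members in the blocks of $F$. Its *potential* is

$$\psi(U,F)=(k^h/2)^{|F|}\,|U|/|\Omega|.$$

Since $|U|\le k^{h(m-|F|)}$, we have $\psi(U,F)\le2^{-|F|}$. The pair $(\Omega,\emptyset)$ is a state of potential 1.

The next lemma allows branching at arbitrary real values.

**Lemma 7.** *Let $(U,F)$ be a state, $Y\subseteq U$, $\varphi:\Omega\to\mathbb R$ and $\theta>0$. With fewer than $\theta|U|$ exceptions, every $\omega\in Y$ has a state $(U',F')$ such that*

$$\omega\in U'\subseteq\{\omega'\in Y:\varphi(\omega')\le\varphi(\omega)\},\qquad\psi(U',F')\ge\theta\,\psi(U,F).$$

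*Proof.* Suppose that the set $R$ of exceptions has at least $\theta|U|$ members. Choose $F'$ and $\alpha$ to maximize $(k^h/2)^{|F'|}|U'|$, where $U'=\{\omega\in R:\omega_{F'}=\alpha\}$. By maximality, $(U',F')$ satisfies (11). Comparison with the choice $F$ shows that its potential is at least $\theta\psi(U,F)$. A member of $U'$ that maximizes $\varphi$ is then not an exception, contrary to $U'\subseteq R$. □

### 5.3 A catalogue that does not depend on the costs

Put $\theta=2^{-2d-2}$. We construct states of levels $0,\dots,d$, beginning with $(\Omega,\emptyset)$ at level 0.

Given a state $(U,F)$ of level less than $d$, set $Y_0=U$. For $0\le t<2^d$, apply Lemma 7 to $Y_t$ with each of the functions $\pm\varphi$, $\varphi\in\Phi$. Let $Y_{t+1}$ consist of the members of $Y_t$ that are exceptions for none of these functions. For every $\omega\in Y_{t+1}$ and every function, fix one state provided by the lemma and place it on the next level.

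Every constructed state has potential at least $\theta^d$, so

$$|F|\le d(2d+2)\le m/2.\tag{12}$$

At most $2^d\cdot2^{d+1}\theta|U|=|U|/2$ routings are removed in total, so $|Y_t|\ge|U|/2$.

Let $\rho$ be the core of $(U,F)$. Consider a nonempty set $\sigma$ that is disjoint from $\rho$ and lies in some member of $U$. If it meets the blocks in $D$, it has $k^{h|D|-|\sigma|}$ extensions to these blocks. By (11), it lies in at most $(2/k)^{|\sigma|}|U|\le(4/k)^{|\sigma|}|Y_t|$ members of $Y_t$. Thus $Y_t$ is $(k/4)$-spread outside $\rho$, and in particular $\kappa$-spread.

A *threshold set* of $Y_t$ is a set $H=\{\omega\in Y_t:\ell(\omega)>\tau\}$, where $\ell$ is an affine function of at most $d$ members of $\Phi$. We fix one partition of each threshold set, as follows. While the remaining set $R$ is nonempty, choose $\sigma$ disjoint from $\rho$ to maximize $\kappa^{|\sigma|}|P|$, where $P=\{\omega\in R:\sigma\subseteq\omega\}$, and remove the part $P$.

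By maximality, $P$ is $\kappa$-spread outside $\rho\cup\sigma$, and

$$|R|\le\kappa^{|\sigma|}|P|\le(4\kappa/k)^{|\sigma|}|Y_t|.$$

Applying this to the first part with $|\sigma|=j$ gives

$$\sum_{P:\,|\sigma|=j}|P|\le(4\kappa/k)^j\,|Y_t|.\tag{13}$$

The *catalogue* consists of all pairs $(Y_t,\rho)$ and $(P,\rho\cup\sigma)$ obtained in this way.

**Lemma 8.** *If $C_1$ is large enough in terms of $r$, then with probability at least $1-2^{-d}$ the colouring equidistributes every pair in the catalogue.*

*Proof.* Each state produces at most $2^{2d+1}|\Omega|$ states of the next level and $2^d+1$ sets $Y_t$. There are at most $2^{d^2}$ tuples of $d$ members of $\Phi$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, so by the Sauer–Shelah lemma each tuple defines at most $(|\Omega|+1)^{d+1}$ threshold sets of a given $Y_t$. Each threshold set has at most $|\Omega|$ parts.

As $\log|\Omega|\le hm\log n$, the catalogue has $2^{O(dm\log n)}$ members, where the constant depends only on $r$. It is independent of $\chi$. Since $\kappa/(36hm)=C_1dm\log n/(36h)$, Lemma 6 and a union bound complete the proof. □

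### 5.4 Leaves and trees

Fix a colouring as in Lemma 8, and a tree with $d$-sparse cuts that proves the bound $z^*-d$ for $c^\chi$. Call a state $(U,F)$ *alive* if the words of its core all have weight 1.

**Lemma 9.** *Let $Y$ be one of the sets $Y_t$ of an alive state of level less than $d$. No leaf is reached by all tight routings of $Y$.*

*Proof.* Suppose that they all reach the leaf $\nu$. Such routings exist by equidistribution, and their points $\xi^\omega$ are optimal by Lemma 5.

*Step 1: a certificate with few terms.* For each tuple of $d$ members of $\Phi$, describe the convex hull of its values on the tight routings of $Y$ by finitely many inequalities. These inequalities imply every admissible cut at $\nu$. They therefore define a nonempty polyhedron in the affine hull of $Z$ on which $c^\top y(\xi)+\eta+d\ge0$.

By Farkas' lemma, this affine function is, on that affine hull, a nonnegative combination of their slacks and the constant 1. Affine functions on $\mathbb R^s$ form a space of dimension $s+1$, so by Carathéodory's theorem $s+1$ terms suffice. Evaluating at the points $\xi^\omega$ gives

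$$w(\omega)+d=\sum_{i=1}^{s+1}\ell_i(\omega),\qquad\omega\in\Omega.\tag{14}$$

Each $\ell_i$ is an affine function of at most $d$ members of $\Phi$, and is nonnegative on the tight routings of $Y$.

*Step 2: comparing light and tight routings.* Let $\Pr$ refer to a uniformly random pattern on the blocks outside $F$. As the state is alive, this pattern decides whether a routing of $Y$ is tight or light. For $E\in\{\text{tight},\text{light}\}$ define a measure on $Y$ by

$$M_E(H)=\frac{|\{\omega\in H:\omega\text{ is }E\}|}{|Y|\,\Pr[E]}.$$

Let $P$ be a part of a threshold set, with associated set $\sigma$. Write $\pi_E(\sigma)$ for the probability, conditional on $E$, that the pattern shows the colours of $\sigma$ in the cells of $\sigma$. Equidistribution and Bayes' rule give

$$\frac12\cdot\frac{|P|}{|Y|}\,2^{|\sigma|}\pi_E(\sigma)\le M_E(P)\le\frac32\cdot\frac{|P|}{|Y|}\,2^{|\sigma|}\pi_E(\sigma).\tag{15}$$

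The blocks are independent under either conditioning. Suppose that $j<h$ colours are prescribed in one block. Their probability is as follows.

| Prescribed colours | Given light | Given tight |
|---|---|---|
| all zero | $(h-j+1)/(h+1)$ | $(h-j)/h$ |
| exactly one 1 | $1/(h+1)$ | $1/h$ |
| at least two 1s | $0$ | $0$ |

In each row the first entry is at most twice the second. Hence $M_{\rm light}(P)\le3\cdot2^hM_{\rm tight}(P)$ whenever $|\sigma|<h$.

By (13), (15) and (10), the parts with $|\sigma|\ge h$ have total light measure at most $\frac32\sum_{j\ge h}(8\kappa/k)^j\le3(8\kappa/k)^h$. Every threshold set $H$ therefore satisfies

$$M_{\rm light}(H)\le3\cdot2^hM_{\rm tight}(H)+3(8\kappa/k)^h.\tag{16}$$

*Step 3: the contradiction.* On a light routing, $w$ counts the words of weight zero, so $0\le w\le m$. Equidistribution of $Y$ and (12) give

$$\int w\,dM_{\rm light}\ge\frac12\cdot\frac{m-|F|}{h+1}\ge\frac m{4(h+1)},\qquad M_{\rm tight}(Y)\le\frac32.$$

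By (14), we have $w\le\sum_i\min\{\ell_i^+,m\}$ on light routings. On tight routings of $Y$ the $\ell_i$ are nonnegative and sum to $d$. Integrating (16) yields

$$\frac m{4(h+1)}\le\sum_{i=1}^{s+1}\int_0^mM_{\rm light}(\{\ell_i>\tau\})\,d\tau\le\frac92\,2^hd+3(s+1)m\,(8\kappa/k)^h.$$

The first term on the right is less than $m/(8(h+1))$ by the choice of $m$. The second is at most $m/(8(h+1))$ by (10). This is a contradiction. □

We can now state and prove the main result.

**Theorem 10.** *For every $r\ge1$ there is a constant $C_0$ with the following property. Let $h=2r+1$, let $n\ge2$ and $d\ge1$ be integers, and let $\eta>0$. Take any formulation of $G(n,r)$ with at most $(n/(C_0d^7\log n))^h$ variables, and with at most $2^d$ variables and listed inequalities in total.*

1. *With probability at least $1-2^{-d}$ over $\chi$, every tree with $d$-sparse cuts that proves the bound $z^*-d$ for $c^\chi$ has at least $2^d$ leaves.*
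2. *For every $\chi$, the linear relaxations of MCF-I-PQ and MCF-J-PQ, which have $\Theta(n^h)$ variables, have value $z^*=-\eta$.*

*Proof.* Part 2 follows from Lemma 5. For part 1, fix a colouring as in Lemma 8, and suppose that such a tree has fewer than $2^d$ leaves. Its depth is then less than $2^d$.

We prove the following claim by downward induction on $i$: if all tight routings of an alive state of level $i$ reach a node $\nu$, then the subtree at $\nu$ has at least $2^{d-i}$ leaves. The case $i=d$ is trivial.

Let $i<d$. Starting from $\nu_0=\nu$, we descend the tree so that all tight routings of $Y_t$ reach $\nu_t$. By Lemma 9, $\nu_t$ is not a leaf. If all tight routings of $Y_{t+1}$ reach the same child of $\nu_t$, we call that child $\nu_{t+1}$ and continue.

The descent must stop at some $t<2^d$. Let $(\varphi,\tau)$ be the label of $\nu_t$. There are then tight routings $\omega,\omega'\in Y_{t+1}$ with $\varphi(\omega)\le\tau<\varphi(\omega')$.

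Consider the state of level $i+1$ that was fixed for $\omega$ and $\varphi$ at step $t$. It is alive because it contains $\omega$. It is contained in $Y_t$, and $\varphi\le\tau$ holds on it, so all its tight routings reach the first child of $\nu_t$. In the same way, the state fixed for $\omega'$ and $-\varphi$ is alive, and all its tight routings reach the second child. By induction, each child has at least $2^{d-i-1}$ leaves in its subtree. This proves the claim.

Applied to $(\Omega,\emptyset)$ and the root, the claim gives $2^d$ leaves, a contradiction. □

With $\eta=1$, the theorem excludes even a bound within a factor $d+1$ of the optimum. Choosing a smaller $\eta$ excludes any prescribed factor, including the factor $|J|$ of Lemma 1.

**Corollary 11.** *Fix $\delta>0$, and consider formulations with polynomially many listed inequalities.*

1. *Fix $r$, let $n$ be large, and put $d=\lfloor n^{\delta/(8h)}\rfloor$. The conclusion of Theorem 10 holds for every such formulation of $G(n,r)$ with $O(n^{h-\delta})$ variables.*
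2. *For fixed $r\ge1/\delta$, it holds with $d=|A|^{\Omega(1)}$ for every such formulation of $G(n,r)$ with $O(|A|^{2-\delta})$ variables.*

*Proof.* In part 1, the upper bound on $s$ in (9) is at least $n^{h-7\delta/8}/(C_0\log n)^h$, and $2^d$ exceeds every polynomial. Part 2 follows from part 1, since $n^h=\Theta(|A|^{2-1/(r+1)})$. □

Taking $d=\lceil\log^2n\rceil$ shows that saving a sufficiently large polylogarithmic factor in the number of variables already forces superpolynomial trees with $d$-sparse cuts.

**Corollary 12.** *Theorem 10 also holds, with $h=3$, for a standard instance with $n$ inputs, $n$ pools, $n$ outputs and $n$ qualities.*

*Proof.* The proof used the network only through Lemma 5, so it suffices to establish that lemma for a standard instance. Take all arcs in $I\times L$, $L\times J$ and $I\times J$, and let all capacities be $n$. The quality vector of input $i$ is the $i$-th unit vector, and every output requires exactly $1/n$ of each quality.

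A word is now a path $(i,v,j)$. The flow $y^\omega$ sends one unit along each path of $\omega$, and uses input-to-output arcs so that every output receives one unit from every input. It is feasible. Define the linear objective

$$\begin{aligned}c^\top y={}&\sum_{i,v}\chi(1,i)\big(2\chi(2,v)-1\big)y_{iv}+\sum_{v,j}\chi(2,v)\big(2\chi(3,j)-1\big)y_{vj}\\&+\sum_{i,j}\Big(\chi(3,j)\big(2\chi(1,i)-1\big)+1\Big)\Big(\frac{y_j}n-y_{ij}\Big)-\frac\eta{n^2}\sum_jy_j.\end{aligned}$$

On $\mathcal C$, the quantity $y_j/n-y_{ij}$ is the path flow from $i$ to $j$ through pools. By (8), the first three sums charge $(B-1)^2$ per unit on a path of weight $B$. The last term is at least $-\eta$, with equality when all outputs are full. The assertions of Lemma 5 follow. □

## 6 Partitions fixed in advance

If the partition must serve all cost vectors, we obtain a much more precise bound, already for standard instances with one quality.

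A *piecewise relaxation of size $s$* is a finite family of polyhedra covering $S$, each an affine image of a polyhedron with at most $s$ inequalities. It has a *finite gap* if $c^\top y\ge0$ on all pieces whenever $z^*=0$. Every multiplicative guarantee implies this property. By Lemma 1, so does being at least as strong as MCF-I-PQ or MCF-J-PQ.

Let $H_n$ have inputs $1,\dots,n$ with $\lambda_i=i$, a further input $0$ with $\lambda_0=-1$, and $n$ pools and $n$ outputs. Inputs $1,\dots,n$ are joined to every pool. Every pool, and input $0$, is joined to every output. Outputs accept qualities in $[-1,0]$, and all capacities are 1.

**Theorem 13.** *If a piecewise relaxation of $H_n$ has $T$ pieces, size $s$ and a finite gap, then*

$$T\ge\frac{n^3}{s+1}\qquad\text{and}\qquad T\ge\Big(\frac{n^3}{e^2(s+1)}\Big)^n.$$

*Proof.* For a triple $\alpha=(i,v,j)$ with $i\in[n]$, let $f^\alpha$ send one unit along this path and $i$ units along $(0,j)$. The cone $\mathcal C$ is generated by these vectors and the unit vectors of the arcs $(0,j)$.

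Given an output $j$ and numbers $t_{v'}$ for the pools, define costs as follows. Arc $(i',v')$ costs $(t_{v'}-i')^+$, arc $(v',j)$ costs $-t_{v'}$, arc $(0,j)$ costs 1, and all other arcs are free. Then

$$c^\top f^{(i',v',j')}=\begin{cases}(i'-t_{v'})^+,&j'=j,\\(t_{v'}-i')^+,&j'\ne j.\end{cases}\tag{17}$$

Thus $c$ is nonnegative on $\mathcal C$, so $z^*=0$ and $c$ is nonnegative on every piece.

Consider the $n^n(n!)^2$ sequences $\alpha_1,\dots,\alpha_n$ of triples with distinct pools and distinct outputs. The flow $\sum_l\varepsilon^lf^{\alpha_l}$ is feasible for small $\varepsilon>0$. Assign each sequence to a piece that contains this flow for arbitrarily small values of $\varepsilon$.

Fix a piece and a prefix $\alpha_1,\dots,\alpha_{l-1}$. Let $E$ be the set of triples that follow this prefix in some sequence assigned to the piece. We claim that $|E|\le s+1$.

For $\alpha=(i,v,j)\in E$, let $c^\alpha$ be the cost vector above with output $j$, with $t_v=i-1$, with $t_{v'}=0$ on the pools of the prefix, and with $t_{v'}=i$ on all other pools. By (17), it vanishes on the flows of the prefix.

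By Farkas' lemma, a matrix that evaluates the vectors $c^\alpha$ at points of the piece is a sum of $s+1$ nonnegative matrices of rank at most one. For each $\alpha'\in E$, use the flow of an assigned sequence that continues the prefix with $\alpha'$, divide its column by $\varepsilon^l$, and let $\varepsilon$ tend to zero. Such sums form a closed set, because each summand is bounded entrywise by the sum. Hence the limit matrix

$$W_{\alpha\alpha'}=(c^\alpha)^\top f^{\alpha'},\qquad\alpha,\alpha'\in E,$$

is also such a sum.

By (17), $W_{\alpha\alpha}=1$. Let $\alpha=(i,v,j)$ and $\alpha'=(i',v',j')$ be distinct, with $i\le i'$. If $j\ne j'$, then $W_{\alpha\alpha'}=0$. If $j=j'$, then $i<i'$ or $v\ne v'$, and in both cases $W_{\alpha'\alpha}=0$. So no summand is positive on two diagonal entries, which proves the claim.

The empty prefix gives $T(s+1)\ge n^3$. Applying the claim at every position shows that a piece receives at most $(s+1)^n$ sequences. The second bound follows from $n!\ge(n/e)^n$. □

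In particular, a single linear relaxation of $H_n$ with a finite gap needs at least $n^3-1$ inequalities, which is the number of input–pool–output paths less one.

For $1\le g\le n$, Theorem 2 gives $\lceil n/g\rceil^n$ pieces of size $O(gn^2)$. Theorem 13 shows that any relaxation of that size with a finite gap has $\log T\ge n\log(n/g)-O(n)$. On $H_n$, window commodities are therefore optimal up to a factor $2^{O(n)}$ in the number of pieces.

## 7 Conclusion and outlook

### 7.1 Conclusion

The experiments in [2] favoured one commodity per input or per output. We have shown that the resulting number of variables is necessary, up to a polylogarithmic factor, on a family of single-quality networks. Below it, no cost-independent formulation with polynomially many linear constraints reaches the multi-commodity bound with polynomial trees and sparse cuts. For partitions fixed in advance, window commodities give an essentially optimal way to exchange variables for pieces.

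These are worst-case statements. The exponent of the tree bound is small and has not been optimized. The proof of Theorem 13 uses flows of very different magnitudes, so it says nothing about relaxations with an additive tolerance.

### 7.2 Outlook: dense cuts

Some restriction on cuts is unavoidable in Theorem 10, since projecting the multi-commodity relaxation onto the flow variables reproduces its bound without commodity variables. It remains open whether the threshold survives semidefinite constraints of large order. We also do not know whether the bound for cost-dependent trees holds for standard instances with a single quality.

## References

[1] M. Alfaki and D. Haugland. A multi-commodity flow formulation for the generalized pooling problem. *Journal of Global Optimization*, 56(3):917–937, 2013.

[2] N. Boland, T. Kalinowski, and F. Rigterink. New multi-commodity flow formulations for the pooling problem. *Journal of Global Optimization*, 66(4):669–710, 2016. Numbering refers to the preprint of June 11, 2015.

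[3] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018.

[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[5] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

[6] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Proceedings of CCC*, 2020.

[7] S. Dash, O. Günlük, and R. Hildebrand. Binary extended formulations. arXiv:1801.01208, 2018.

[8] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

[9] S. S. Dey and A. Gupte. Analysis of MILP techniques for the pooling problem. *Operations Research*, 63(2):412–427, 2015.

[10] S. S. Dey, B. Kocuk, and A. Santana. A study of rank-one sets with linear side constraints and application to the pooling problem. arXiv:1902.00739, 2019.

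[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[12] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *Proceedings of STOC*, 2018.

[13] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5):1835–1869, 2016.

[14] C. E. Gounaris, R. Misener, and C. A. Floudas. Computational comparison of piecewise-linear relaxations for pooling problems. *Industrial & Engineering Chemistry Research*, 48(12):5742–5766, 2009.

[15] C. A. Haverly. Studies of the behavior of recursion for the pooling problem. *SIGMAP Bulletin*, 25:19–28, 1978.

[16] R. Hildebrand, R. Weismantel, and R. Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. In *Proceedings of SODA*, 2017.

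[17] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

[18] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[19] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. In *Proceedings of ITCS*, 2022.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] N. Pelleriti and S. Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

[22] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

[23] M. Tawarmalani and N. V. Sahinidis. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*. Springer, 2002.

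[24] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
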